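# A one-inequality proof for the discrete optimal symmetric kernel of given support and variance

Claude

*Autonomous unpublished manuscript*

**Abstract** Discrete kernels are used to smooth the empirical frequencies of count data. Senga Kiessé and Durrieu found the symmetric kernel on $2k+1$ consecutive integers that minimises the leading term of the mean integrated squared error, when the variance of the kernel is prescribed within an explicit range. They solve a system for three Lagrange multipliers and then locate the roots of a quadratic. We obtain their theorem, for the whole range of parameters and with uniqueness, from one application of the Cauchy–Schwarz inequality. The kernel is the case of equality, so it need not be known beforehand and no system is solved. Its value at the edge of the support gives the bandwidth condition.

**Keywords** Discrete kernel · Cauchy–Schwarz inequality · Non-parametric estimation · Squared error

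**Mathematics Subject Classification (2010)** 62G07 · 62G20

## 1 Introduction

A kernel estimator spreads the mass of each observation over nearby points (Rosenblatt, 1956; Parzen, 1962). To leading order, its bias depends on the kernel through the second moment, and its variance depends on the kernel through the squared norm. Choosing a kernel thus amounts to minimising a norm at a given second moment. For densities on the real line, the solution is a truncated parabola (Hodges and Lehmann, 1956; Epanechnikov, 1969).

For count data, the object to estimate is a probability mass function (pmf) and the kernels are themselves discrete (Wang and van Ryzin, 1981; Kokonendji and Senga Kiessé, 2011). Parabolic weights were used in this setting by Rajagopalan and Lall (1995) and by Chu et al. (2017). Senga Kiessé and Durrieu (2020, Theorem 1) derived an optimal family by constrained minimisation. A journal version and an R package followed (Senga Kiessé and Durrieu, 2024; Durrieu et al., 2026). All our references to their statement and proof are to the 2020 preprint, which is the version we have read.

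This note gives a simpler proof of that theorem. Once the uniform kernel is subtracted, the moment constraints fix the inner product of what remains with a single vector. The shortest vector with a given inner product is found by Cauchy–Schwarz, and it turns out to satisfy all the constraints. This use of Cauchy–Schwarz is borrowed from the variance bound of Hammersley (1950) and Chapman and Robbins (1951). The closest argument we know in kernel smoothing is the orthogonal polynomial expansion of Sidorenko and Riedel (1993), discussed in Section 4.

## 2 Discrete associated kernels

### 2.1 Admissible kernels

Fix an integer $k\ge1$ and a bandwidth $h\in(0,1)$. For a target $x\in\mathcal S\subseteq\mathbb Z$, let $\mathcal S_x=\{x,x\pm1,\dots,x\pm k\}$. We call a function $K_{x,h}\ge0$ on $\mathcal S_x$, extended by zero to $\mathbb Z$, an *admissible kernel* if

$$
C_1:\sum_{y\in\mathcal S_x}K_{x,h}(y)=1,\qquad
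C_2:\sum_{y\in\mathcal S_x}yK_{x,h}(y)=x,\qquad
C_3:\sum_{y\in\mathcal S_x}(y-x)^2K_{x,h}(y)=hv,
$$

where $v=k(k+1)/3$ is the variance of the uniform distribution on $\mathcal S_x$. These are the three constraints of Senga Kiessé and Durrieu, with the second moment centred at $x$.

*Remark 1* Their appendix parametrises the last constraint by $b=hk(k+1)/6$. A factor 2 is lost in the derivation of their equation (17), so this $b$ is half the variance. The kernel in their theorem has variance $hv$, as shown below. This agrees with the value $2h/3$ that they give for $k=1$.

### 2.2 Mean integrated squared error

Given independent observations $X_1,\dots,X_n$ with pmf $f$ on $\mathcal S$, the kernel estimator is

$$
\tilde f_{K,h}(x)=\frac1n\sum_{i=1}^nK_{x,h}(X_i).
$$

Its mean integrated squared error (MISE) is $\sum_{x\in\mathcal S}\mathbb E(\tilde f_{K,h}(x)-f(x))^2$. Senga Kiessé and Durrieu (2020, equations (6)–(7) and Section 3) measure optimality by the leading term of their expansion of the MISE. For admissible kernels this criterion is

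$$
\mathrm{AMISE}(\tilde f_{K,h})=\frac1n\sum_{x\in\mathcal S}f(x)\sum_{y\in\mathcal S_x}K_{x,h}^2(y)+\frac{(hv)^2}{4}\sum_{x\in\mathcal S}\bigl(f^{(2)}(x)\bigr)^2, \tag{1}
$$

where $f^{(2)}$ is a second-order finite difference of $f$.

## 3 Discrete optimal symmetric kernel

The second term of (1) is the same for all admissible kernels. It is therefore enough to minimise $\sum_yK_{x,h}^2(y)$ at each target, which is the problem posed by Senga Kiessé and Durrieu. Here is their theorem, with the criterion and the constraints made explicit.

**Theorem 1** *Let $k\ge1$ be an integer and let $\frac35\left(1-\frac1k\right)<h<1$. For each $x\in\mathcal S$, the unique admissible kernel that minimises $\sum_{y\in\mathcal S_x}K_{x,h}^2(y)$ is*

$$
K^{opt}_{x,h}(y)=\frac{\lambda_3}{2}\left(\frac{3k^2+3k-1}{5}-(y-x)^2\right)+\frac{h}{2k+1},\qquad y\in\mathcal S_x, \tag{2}
$$

*where*

$$
\lambda_3=\frac{30(1-h)}{(2k+1)(4k^2+4k-3)}>0.
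$$

*This kernel is symmetric about $x$ and strictly positive on $\mathcal S_x$. For every $f$ and $n$, using it at each target minimises the criterion (1) among admissible kernels.*

Appendix A.1 contains the complete proof.

*Remark 2* The lower bound on $h$ is sharp. By (7) below, formula (2) is negative at $x\pm k$ when $h<\frac35(1-\frac1k)$. At the bound itself it reduces to $3(k^2-(y-x)^2)/(k(4k^2-1))$, the usual discrete Epanechnikov kernel (see, for example, Richardson, 2023).

**Case $k=1$.** Here $\lambda_3=2(1-h)$, and (2) gives the weights $h/3$, $1-2h/3$, $h/3$.

The original statement names the MISE, although the problem set up and solved there concerns its leading term. Reading the theorem through (1) is necessary, because the same assertion for the exact MISE is false.

**Proposition 1** *Let $\mathcal S=\mathbb Z$, $k\ge2$ and $\frac35\left(1-\frac1k\right)<h<1$, and let $f$ be the point mass at $0$. There is a symmetric admissible kernel whose estimator has, for every $n$, a smaller exact MISE than the estimator using (2).*

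This is shown in Appendix A.2. It plays no part in the proof of Theorem 1.

## 4 Comparison with other arguments

### 4.1 Lagrange multipliers

The original proof writes the kernel as $-(\lambda_1+\lambda_2y+\lambda_3y^2)/2$. The constraints become three linear equations whose coefficients are polynomials in $x$ of degree up to four. The multipliers are eliminated in turn, and non-negativity is decided by comparing the roots of the parabola with $x\pm k$. In Appendix A.1, one division replaces the linear system and one evaluation replaces the computation of the roots.

### 4.2 Verification and orthogonal expansion

Two classical methods can also be adapted to Theorem 1, although we have not seen either written out for it.

The first goes back to Hodges and Lehmann (1956). One starts from a parabola and shows that it improves on every competitor with the same moments. In a separate step, its coefficients must be fitted to the constraints, or supplied in advance and checked. In our proof, the step that establishes optimality also produces the parabola and its coefficients.

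The second expands the kernel in polynomials orthogonal on the support (Sidorenko and Riedel, 1993, Section 3). The moment conditions form a triangular system for the first coefficients, and the higher coefficients vanish at the optimum. Our function $g$ is, up to a factor, the polynomial of degree two in such a basis, so the underlying geometry is the same. We need neither the basis nor the triangular system, only the two sums $\sum g$ and $\sum g^2$.

## 5 Concluding comments

For a given support and a variance in the stated range, the optimal kernel is the uniform kernel plus a multiple of the centred square $v-(y-x)^2$. Apart from Cauchy–Schwarz, the proof uses only the sums of the first $k$ squares and fourth powers. These are already present in the statement, since the constant $(3k^2+3k-1)/5$ in (2) is their ratio. The lower bound uses only $C_1$ and $C_3$, so (2) remains the unique minimiser of the sum of squares when signed or asymmetric weights on $\mathcal S_x$ are allowed.

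## A Appendices: Proofs

### A.1 Proof of Theorem 1

Write $K(j)=K_{x,h}(x+j)$, and let all sums run over $-k\le j\le k$. Put

$$
N=2k+1,\qquad m=\frac{3k^2+3k-1}{5},\qquad g(j)=v-j^2,
$$

and note that $m-v=(2k-1)(2k+3)/15>0$. The classical power sums read $\sum j^2=Nv$ and $\sum j^4=Nvm$. (The right-hand sides vanish at $k=0$ and increase by $2k^2$ and $2k^4$ from $k-1$ to $k$.) Hence

$$
\sum g=0,\qquad \sum g^2=Nv(m-v). \tag{3}
$$

In particular, every function $K$ with $\sum K=1$ satisfies

$$
\sum\Bigl(K-\frac1N\Bigr)g=v-\sum j^2K(j). \tag{4}
$$

If $K$ is admissible, then (4) equals $(1-h)v$, and the Cauchy–Schwarz inequality gives

$$
\sum K^2-\frac1N=\sum\Bigl(K-\frac1N\Bigr)^2\ \ge\ \frac{(1-h)^2v^2}{\sum g^2}. \tag{5}
$$

Equality holds exactly when $K-1/N=cg$ for some $c$, and then (3) and (4) force

$$
c=\frac{(1-h)v}{\sum g^2}=\frac{1-h}{N(m-v)}=\frac{\lambda_3}{2}. \tag{6}
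$$

The resulting function $K^*=1/N+cg=c(m-j^2)+h/N$ is (2).

It remains to see that $K^*$ is admissible. It satisfies $C_1$ because $\sum g=0$, $C_2$ because it is even, and $C_3$ by (4) and (6). Since $c>0$ and $g(k)=-k(2k-1)/3$, its smallest value is

$$
K^*(\pm k)=\frac1N\left(1-\frac{5k(1-h)}{2k+3}\right), \tag{7}
$$

which is positive exactly when $h>\frac35(1-\frac1k)$. Thus $K^*$ is the unique admissible minimiser of $\sum K^2$. As $f(x)\ge0$ for every $x$, it also minimises (1). ■

### A.2 Proof of Proposition 1

Use the same even weights $K$ at every target. All observations equal $0$, so $\tilde f_{K,h}(x)=K(x)$ and the exact MISE is $\sum K^2-2K(0)+1$.

Let $D$ take the values $1,-4,6,-4,1$ at $j=-2,\dots,2$ and vanish elsewhere. It is even, and $\sum D=\sum j^2D(j)=0$. Since $K^*>0$ on $\{-k,\dots,k\}$, the kernel $K^*+\varepsilon D$ is symmetric and admissible for small $\varepsilon>0$. Also $\sum K^*D=0$, because $K^*$ is an affine function of $j^2$. Replacing $K^*$ by $K^*+\varepsilon D$ therefore changes the exact MISE by $70\varepsilon^2-12\varepsilon$, which is negative for small $\varepsilon>0$. ■
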